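# FACTOR IMPUTATION AND COUNTERFACTUALS UNDER ARBITRARY SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies panels with a strong factor structure in which missingness may depend on every outcome, including the hidden ones and their idiosyncratic errors. With sub-Gaussian errors and observed blocks of full rank, tall-wide imputation remains consistent at a rate that cannot be improved, but its treatment effect estimates can be biased. We propose an interval for the effect on the treated that is valid however units select into treatment after a fixed date. It requires stationary, weakly dependent errors, $T=O(N)$, and treated and control groups of comparable size. It needs no instrument or sensitivity parameter, and its limiting length is the smallest possible in a class of i.i.d. designs. If every unit's probability of staying untreated is bounded away from zero, the interval for the effect averaged over $m$ periods shrinks at rate $(m\log T)^{-1/2}$. This holds for $m=1$ with sub-Gaussian errors, and for $m\asymp T$ with four moments. When $N\asymp T\asymp m$, inference on the population effect can then proceed as if the counterfactuals were observed. For $m\asymp T$, a homogeneous effect is estimated at the same rate without the bound on probabilities. When $N\asymp T$ and the periods may also be selected, no valid interval attains this rate.

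## 1 Introduction

Outcomes often go missing because of what they are or are expected to be. Workers enter training after a fall in earnings (Ashenfelter, 1978), and firms stop reporting when they foresee losses. Factor-based imputation lets missingness depend on latent characteristics of units and periods. Its theory, however, generally needs the idiosyncratic errors to remain centered in the cells that happen to be observed.

Bai and Ng (2021) sought to dispense with a model of missingness. They reorder the panel into a TALL block of complete units and a WIDE block of complete periods, and align the principal components of the two. Their moment conditions and central limit theorems are imposed on the reordered blocks, and these can fail when the reordering depends on the errors. We ask what can be learned when the error assumptions hold only for the complete panel, and the selector is free to inspect all of it.

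Two features of the design make an answer possible. First, a choice of rows and columns carries at most $N+T$ bits of information about $NT$ errors, which limits the harm it can do. Second, the WIDE block contains every unit, so it reveals how prediction errors are distributed before selection. Selection can remove units from this distribution but cannot add any. We therefore align the two blocks by requiring the residuals of the controls to fit inside the distribution of the whole population.

Throughout, the factors are strong, their number is known, and the errors are stationary and weakly dependent. The results are as follows.

1. With sub-Gaussian errors, tall-wide imputation attains the minimax rate under arbitrary selection of observed blocks of full rank (Proposition 1).
2. Suppose the treatment date is fixed, $T=O(N)$, both groups have size of order $N$, and the controls' loadings have full rank. Our interval is then valid under every assignment rule. In a class of i.i.d. designs its limiting length cannot be reduced (Propositions 2 and 3).
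3. In the same setting, consider the effect averaged over a number of periods of order $T$. Its selection bias, of order $T^{-1/2}$, can be removed to first order under either overlap or a homogeneous effect (Propositions 4 and 5). Under further conditions on the error distribution, the effect in a single period is estimated consistently, although the tall-wide estimate can be inconsistent.
4. Selection of both units and periods can create a bias of order $(NT)^{-1/4}$ that cannot be reliably detected (Proposition 6).

Section 2 gives the model. Section 3 treats imputation, Section 4 self-selection into treatment, and Section 5 selection of periods. Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

The complete data form a $T\times N$ matrix
$$X=F\Lambda'+e,\qquad C=F\Lambda',$$
with columns $X_i$ and a fixed, known number $r$ of factors. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_r(\cdot)$ for the $r$th singular value, and $\mathbb E_N$ for $N^{-1}\sum_{i=1}^N$.

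**Assumption A:** For a constant $M<\infty$:

- (a) (Factors and loadings) $\|F_t\|\le M$, $\|\Lambda_i\|\le M$, and $\Lambda'\Lambda/N\succeq I_r/M$.
- (b) (Errors) $e_{it}=\sum_{j\ge0}\psi_{ij}\xi_{i,t-j}$. For each $i$, the $\xi_{it}$ are i.i.d. over $t$ with mean zero, variance one and $E\xi_{it}^4\le M$. Also $|\psi_{ij}|\le M(1+j)^{-3}$, and $|\sum_j\psi_{ij}z^j|\ge1/M$ for $|z|=1$.
- (c) (Cross-section dependence) The units can be divided into at most $M$ classes so that, within each class, the sequences $(\xi_{it})_t$ are independent.

Variances, serial correlations and error distributions may differ across units. Part (c) covers clusters and local dependence of bounded size. We call the errors *sub-Gaussian* if in addition $E\exp(\xi_{it}^2/M)\le2$. We treat $F$ and $\Lambda$ as fixed. Random factors and loadings that are independent of $e$ are covered by conditioning.

Limits are taken as $N,T\to\infty$ along an arbitrary sequence of models with the same $M$, so the results are uniform. An interval is *valid at level* $1-\alpha$ for a class of models if its coverage has limit inferior at least $1-\alpha$ along every sequence in the class. Lower bounds take $M$ sufficiently large. The letters $K$ and $\kappa$ denote large and small positive constants, and "wpa1" means with probability approaching one.

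**Lemma 1.** *Under Assumption A with sub-Gaussian errors, wpa1 the submatrices of $e$ satisfy*
$$\|e_{US}\|^2\le K\Big(|S|\log\frac{3N}{|S|}+|U|\log\frac{3T}{|U|}\Big)$$
*simultaneously for all nonempty sets $U$ of periods and $S$ of units.*

This is a standard union bound. The principle that selection bias is limited by the information in the selection appears in Russo and Zou (2016).

## 3 Missing Data

Much of the recent literature moves away from missingness at random in the sense of Rubin (1976). Xiong and Pelger (2023), Cahan, Bai and Ng (2023), Agarwal et al. (2023), Choi and Yuan (2024) and Yan and Wainwright (2024) allow structured patterns, and several allow dependence on the common component. They do not allow unrestricted dependence on the errors.

Here the set of observed cells is any random set defined on the same probability space as $X$. TALL consists of the $N_o$ complete units, WIDE of the $T_o$ complete periods, and BAL is their intersection. The remaining cells form MISS. A subscript $o$ restricts a matrix to the complete units or periods.

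**Assumption B:** Wpa1, $\Lambda_o'\Lambda_o/N_o\succeq I_r/M$ and $F_o'F_o/T_o\succeq I_r/M$.

Let $(\tilde F,\tilde\Lambda)$ be the principal components of WIDE, normalized by $\tilde F'\tilde F/T_o=I_r$ and $\tilde\Lambda=X_{\rm wide}'\tilde F/T_o$. Let $\tilde C_{\rm tall}$ be the best rank $r$ approximation of $X_{\rm tall}$. The tall-wide (TW) formula of Bai and Ng, applied to all cells, is
$$\tilde C=\tilde C_{\rm tall}\,\tilde\Lambda_o(\tilde\Lambda_o'\tilde\Lambda_o)^{-1}\tilde\Lambda'.$$
Define
$$\delta^2=\frac{\log(3N/N_o)}{T_o}+\frac{\log(3T/T_o)}{N_o}.$$

**Proposition 1.**

*(a) Suppose Assumptions A and B hold, the errors are sub-Gaussian, and $\delta\to_p0$. For every missing data mechanism, $\|\tilde C-C\|_F/\sqrt{NT}\le K\delta$ wpa1.*

*(b) Fix block sizes with $N_o\le N/8$, $T_o\le T/8$ and $\delta\to0$. For every estimator $\hat C$ there is a sequence of such models, with $r=1$ and i.i.d. normal errors, along which*
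$$P\big(\|\hat C-C\|_F/\sqrt{NT}\ge\kappa\delta\big)\ge\tfrac12-o(1).$$

Thus the rate $\min(N_o,T_o)^{-1/2}$ of Bai and Ng survives when the complete units and periods are fixed fractions of the panel. When the fractions vanish, the logarithms in $\delta$ are the price of selection.

## 4 Factor Based Estimation of Treatment Effects under Self-Selection

Synthetic difference-in-differences (Arkhangelsky et al., 2021) also takes assignment to be exogenous to the errors. Arkhangelsky and Hirshberg (2023) allow selection on permanent heterogeneity and past shocks, and Ishimaru (2026) allows selection on the shock of one period. Ghanem, Sant'Anna and Wüthrich (2022) show how restrictive parallel trends becomes when selection is unrestricted. Rambachan and Roth (2023) and Alexopoulos (2026) obtain robust intervals given a bound on the violation. We allow selection on past shocks, future shocks and gains, possibly coordinated across units, and we require no such bound.

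Let $X$ now hold the untreated outcomes. Nobody is treated up to period $T_o$. Put $D_i=0$ for the $N_o$ units that are never treated, and $D_i=1$ for the other $N_1$ units. We observe $D_i$ and $Y_{it}$, where $Y_{it}=X_{it}$ if $t\le T_o$ or $D_i=0$. The remaining $Y_{it}$ are unrestricted, so adoption after $T_o$ may be staggered.

A bar denotes an average over a window of $m$ periods. The *short window* is one period $t>T_o$. The *long window* consists of all $m=T-T_o$ later periods. The parameter of interest is
$$\theta=\frac1{N_1}\sum_{i:D_i=1}\theta_i,\qquad\theta_i=\bar Y_i-\bar X_i.$$

**Assumption C:** (a) $T_o$ is nonrandom, $T_o\ge T/M$, $F_o'F_o/T_o\succeq I_r/M$, and $T\le MN$. For the long window, $m\ge T/M$. (b) Wpa1, $N_1\ge N/M$ and $\Lambda_o'\Lambda_o/N\succeq I_r/M$.

Part (b) concerns only the sizes of the two groups and the loadings of the controls.

Let $w\in\mathbb R^T$ put weight $1/m$ on each period of the window. Let $v=F_o(F_o'F_o)^{-1}\bar F$, padded with zeros to length $T$, and let $a=\sqrt m(w-v)$. Then $a'F=0$. The scaled prediction error of unit $i$ is
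$$\varepsilon_i=e_{it}\ \text{ (short window)},\qquad\varepsilon_i=a'e_i\ \text{ (long window)}.$$

**Lemma 2.** *Let $\tilde\theta$ replace $X$ by $\tilde C$ in $\theta$. Under Assumptions A and C,*
$$\sqrt m(\tilde\theta-\theta)=\frac1{N_1}\sum_{i:D_i=1}\Big[\varepsilon_i-\Lambda_i'(\Lambda_o'\Lambda_o)^{-1}\sum_{j:D_j=0}\Lambda_j\varepsilon_j\Big]+o_p(1).$$

For example, let $r=1$ and $\Lambda_i=1$, with i.i.d. normal errors. Treat a unit with probability $3/4$ if $\varepsilon_i>0$ and $1/4$ otherwise. The right side is then $\sqrt{2/\pi}\,\mathrm{sd}(\varepsilon_i)+o_p(1)$. TW is inconsistent for a single period. Over the long window its bias has order $T^{-1/2}$, which is at least the order $N^{-1/2}$ of the sampling error for a population effect.

### 4.1 An Interval Valid under Every Assignment Rule

Let $\mathcal G$ be the set of 1-Lipschitz functions from $\mathbb R^{r+1}$ to $[0,1]$, and put $\rho=T^{-1/(r+9)}$.

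**Algorithm ATT-S:**

1. From WIDE, obtain $(\tilde F,\tilde\Lambda)$ and the residuals $\tilde e=X_{\rm wide}-\tilde F\tilde\Lambda'$. Let $\tilde\gamma$ be the least squares coefficient of $\bar Y_i$ on $\tilde\Lambda_i$ among the controls.
2. Form a reference distribution $\hat G_i$ for every unit, treated or not. For the short window, use the empirical distribution of $\tilde e_{i1},\dots,\tilde e_{iT_o}$. For the long window, use $N(0,\hat s_i^2)$ with
$$\hat s_i^2=\Big[\sum_{|j|\le T^{1/4}}\Big(\frac1{T_o}\sum_{s\le T_o-|j|}\tilde e_{is}\tilde e_{i,s+|j|}\Big)\sum_{s\le T-|j|}\tilde a_s\tilde a_{s+|j|}\Big]_+,$$
where $\tilde a$ is $a$ with $v$ replaced by $\tilde F\tilde\gamma/T_o$.
3. For $\gamma\in\mathbb R^r$, let $\hat u_i(\gamma)=\sqrt m(\bar Y_i-\gamma'\tilde\Lambda_i)$ and
$$Q(\gamma)=\sup_{g\in\mathcal G}\mathbb E_N\Big[(1-D_i)\,g(\tilde\Lambda_i,\hat u_i(\gamma))-\int g(\tilde\Lambda_i,u)\,d\hat G_i(u)\Big].$$
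Accept $\gamma$ if $Q(\gamma)\le\rho$.
4. Let $\hat\theta(\gamma)=N_1^{-1}\sum_{i=1}^N(\bar Y_i-\gamma'\tilde\Lambda_i)$. Output the smallest closed interval $I$ containing $\hat\theta(\gamma)\pm\rho/\sqrt m$ for all accepted $\gamma$, and its midpoint $\hat\theta$.

The criterion $Q$ measures how far the controls are from being a subset of the reference population. The sum in Step 4 runs over all units. Prediction errors average to zero in the whole population, so an excess among the controls measures the shortfall among the treated.

**Proposition 2.** *Under Assumptions A and C, for either window and every assignment rule, $P(\theta\in I)\to1$ and $|I|=O_p(m^{-1/2})$.*

Bounds based on one distribution being part of another go back to Horowitz and Manski (1995) and Lee (2009). Athey and Imbens (2006) use time invariance of the unobservables within each group. We use it only in the pooled population, where selection cannot disturb it.

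### 4.2 Sharpness

**Assumption D:** (a) The $\Lambda_i$ are i.i.d. with density $h$ and mean $\mu$, independent of $e$. (b) For the short window, the $e_{it}$ are i.i.d. with density $f$. For the long window, they are i.i.d. $N(0,\sigma^2)$, $\sigma\|a\|\to s$, and $f$ denotes the $N(0,s^2)$ density. (c) Given $(\Lambda,e)$, units remain untreated independently with probabilities $\pi_T(\Lambda_i,\varepsilon_i)$. Here $\pi_T\to\pi$ in $L^1(hf)$, and $p=\int\pi hf\in(0,1)$.

Define
$$\mathcal B=\{b\in\mathbb R^r:\ \pi(\lambda,u)h(\lambda)f(u)\le h(\lambda)f(u-b'\lambda)\ \text{a.e.}\},\qquad W=\frac{\max_{\mathcal B}b'\mu-\min_{\mathcal B}b'\mu}{1-p}.$$
The set $\mathcal B$ is compact and contains zero. It collects the shifts in the factors that another assignment rule could conceal.

**Proposition 3.** *Suppose Assumptions A, C and D hold.*

*(a) $\sqrt m\,|I|\le W+o_p(1)$.*

*(b) For every such $(F,h,f,\pi)$ there are treated outcomes and a sequence $\pi_T\to\pi$ with the following property. Any interval $J$ that is valid at level $1-\alpha$ under Assumptions A and C satisfies*
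$$P\big(\sqrt m\,|J|\ge W-\zeta\big)\ge1-2\alpha-o(1)\quad\text{for every }\zeta>0.$$
*For the short window one can take $\pi_T=\pi$.*

When $f$ is normal with variance $s^2$, the constraint reads $\pi(\lambda,u)\le\exp\{(ud-d^2/2)/s^2\}$ with $d=b'\lambda$. A rule that treats exactly the units with $\varepsilon_i$ above a nonnegative cutoff gives $\mathcal B=\{0\}$, as is seen by letting $u\uparrow0$. The rule $\pi=\frac12 1\{|u|\le1\}$ gives $W>0$ whenever $\mu\ne0$. Hence the order $m^{-1/2}$ in Proposition 2 cannot be improved without a further assumption.

### 4.3 Removing the Selection Bias

Either of two familiar assumptions is enough to improve it. The first is overlap, here conditional on all untreated outcomes.

**Assumption E:** For a fixed $\eta\in(0,1)$ and all $i$, $P(D_i=0\mid X,D_1,\dots,D_{i-1})\ge\eta$.

The algorithm does not use $\eta$. The example after Lemma 2 satisfies Assumption E.

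**Proposition 4.**

*(a) Suppose Assumptions A, C and E hold. For the short window, suppose also that the errors are sub-Gaussian. Then $|I|$ and $\hat\theta-\theta$ are $O_p((m\log T)^{-1/2})$.*

*(b) For every estimator there is a sequence of such models, with $r=1$ and i.i.d. normal errors, along which its absolute error exceeds $\kappa(m\log N)^{-1/2}$ with probability at least $\frac12-o(1)$. Here $\kappa$ depends only on $\eta$.*

The two rates agree when $N$ is at most a power of $T$. Some tail condition is needed for a single period: with Laplace errors and constant $\pi$, the set $\mathcal B$ contains a neighborhood of zero. Over the long window, the central limit theorem supplies the light tails.

**Corollary 1.** *For the long window, suppose Assumptions A, C and E hold and $N/(T\log T)\to0$. Then $\sqrt N(\hat\theta-\theta)\to_p0$. Let $\varsigma$ and $\hat\varsigma$ be the standard deviations among the treated of $\theta_i$ and of $\bar Y_i-\tilde\gamma'\tilde\Lambda_i$. If $1/\varsigma=O_p(1)$ and $\sqrt{N_1}(\theta-\theta^{\rm pop})/\varsigma\to_dN(0,1)$ for a population effect $\theta^{\rm pop}$, then*
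$$\sqrt{N_1}(\hat\theta-\theta^{\rm pop})/\hat\varsigma\to_dN(0,1).$$

Thus when $N\asymp T$, overlap without any form of unconfoundedness delivers the same first-order inference as observing the counterfactuals. By Proposition 4(b), the growth condition is necessary for any estimator to be uniformly within $o_p(N^{-1/2})$ of $\theta$.

**Remark 1:** The closest earlier result is due to Ma, Verchand, Berrett, Wang and Samworth (2024). In a cross-section with Gaussian errors, they show that a mean or regression coefficient is estimable at a logarithmic rate when response probabilities are arbitrary but bounded below. Their estimator minimizes a distance to the set of compatible distributions. That idea and the two-point argument for Proposition 4(b) are theirs. Identification from the tails goes back to Chamberlain (1986) and Heckman (1990). Here the error distribution is learned from the panel, the regressors are latent, and selection may be dependent across units.

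The second assumption is a homogeneous effect. The treated units can then be returned to the reference population, and overlap is unnecessary. Let
$$Q^h(\gamma,\tau)=\sup_{g\in\mathcal G}\mathbb E_N\Big[g\big(\tilde\Lambda_i,\hat u_i(\gamma)-\sqrt m\,\tau D_i\big)-\int g(\tilde\Lambda_i,u)\,d\hat G_i(u)\Big],$$
and let $I^h$ be the set of $\tau$ with $Q^h(\gamma,\tau)\le\rho$ for some $\gamma$.

**Proposition 5.** *Suppose Assumptions A and C hold and $\theta_i=\theta$ for all treated units. For every assignment rule, $P(\theta\in I^h)\to1$. Moreover:*

*(a) For the long window, $\sup_{\tau\in I^h}|\tau-\theta|=O_p((T\log T)^{-1/2})$.*

*(b) For the short window, $\sup_{\tau\in I^h}|\tau-\theta|\to_p0$ if the $e_{it}$ have a fixed common distribution whose characteristic function has no real zero.*

An arbitrarily endogenous treatment indicator thus needs no instrument in this model. The reason is that a mistake of size $d$ in the effect moves each residual by either $0$ or $d$. It leaves the residuals unchanged modulo $d$, whoever was treated.

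## 5 Selection of Both Units and Periods

Reordering a panel selects periods as well as units. Proposition 1 allows this, but the gains of Section 4.3 do not extend to it.

**Proposition 6.** *Let $r=1$ and let the errors be i.i.d. $N(0,1)$. Let $J$ be an interval for the mean of $X$ over MISS. Suppose it is valid at level $1-\alpha$ under Assumptions A and B for all mechanisms that hide a block with $N_o/N\to_p\frac12$ and $T_o/T\to_p\frac12$. Then there is a sequence of models along which*
$$P\big(|J|\ge\tfrac12(NT)^{-1/4}\big)\ge0.9-2\alpha-o(1).$$
*In these models the periods are nonrandom, the units are selected independently of the errors, and Assumption E holds with $\eta=\frac13$.*

When $N\asymp T$, the mere possibility that the periods were selected forces a length of order $T^{-1/2}$, even in these benign models. The proof uses quiet planting (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009) and a second moment calculation familiar from spiked matrices (Perry et al., 2018).

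## 6 Conclusion

In a large panel with strong factors and stationary errors, much of the work done by exogenous assignment can be done by the block structure. Under the conditions above, imputation is consistent for arbitrary selection, and the pre-treatment block bounds the bias from self-selection. Overlap or a homogeneous effect removes that bias to first order over a long window. The gain under overlap is logarithmic, and necessarily so. The tolerance $\rho$ was chosen for the proofs, and its finite sample calibration is not studied here. Sharpness is established only under Assumption D, and the rate in Proposition 5 is not claimed to be optimal.

## Appendix A

**Proof of Lemma 1.** Fix unit vectors $x$ and $y$. Each class of units contributes to $x'ey$ a combination of independent innovations whose squared coefficients sum to at most $K$. Hence $P(|x'ey|>z)\le2\exp(-z^2/K)$.

For sizes $|S|=s$ and $|U|=u$, let $L=s\log(3N/s)+u\log(3T/u)$. Then $L\ge s+u$ and $L\ge\log(9NT)$. There are at most $\exp(L)$ pairs of sets of these sizes. For each pair, $\|e_{US}\|$ is at most twice the maximum of $x'ey$ over $1/4$-nets containing at most $9^{s+u}$ pairs of vectors. For large $K$, the bound therefore fails at these sizes with probability at most $2\exp(-2L)\le2(9NT)^{-2}$. Sum over the $NT$ pairs of sizes. ∎

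**Lemma A.1.** *Suppose the inequalities in A(a) and B hold. Suppose also that in each of TALL, WIDE and BAL, the norm of the error matrix is at most $\delta_0$ times the square root of the number of cells. Put $H=F_o'\tilde F/T_o$ and $\Delta=e_{\rm wide}'\tilde F/T_o$, so that $\tilde\Lambda=\Lambda H+\Delta$. If $\delta_0$ is small enough, then*
$$\|\Delta\|\le\delta_0\sqrt N,\qquad\|\Delta_o\|\le\delta_0\sqrt{N_o},\qquad\|H\|+\|H^{-1}\|\le K,$$
$$\sigma_r(\tilde\Lambda)\ge\kappa\sqrt N,\qquad\sigma_r(\tilde\Lambda_o)\ge\kappa\sqrt{N_o},\qquad\|\tilde C-C\|_F\le K\delta_0\sqrt{NT}.$$

**Proof.** The bounds on $\Delta$, $\Delta_o$ and $\|H\|$ follow from $\|\tilde F\|=\sqrt{T_o}$. By Weyl's inequality,
$$\sigma_r(\tilde\Lambda)=\sigma_r(X_{\rm wide})/\sqrt{T_o}\ge(1/M-\delta_0)\sqrt N.$$
Since $\|\Lambda\|\sigma_r(H)\ge\sigma_r(\tilde\Lambda)-\|\Delta\|$, this bounds $H^{-1}$. Then $\sigma_r(\tilde\Lambda_o)\ge\sigma_r(\Lambda_o)\sigma_r(H)-\|\Delta_o\|\ge\kappa\sqrt{N_o}$.

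Let $R=\tilde C_{\rm tall}-F\Lambda_o'$. Optimality of the rank $r$ approximation gives $\|R\|\le2\|e_{\rm tall}\|$. Substituting $\Lambda=(\tilde\Lambda-\Delta)H^{-1}$ yields
$$\tilde C-C=FH'^{-1}\Delta'+(R-FH'^{-1}\Delta_o')\,\tilde\Lambda_o(\tilde\Lambda_o'\tilde\Lambda_o)^{-1}\tilde\Lambda'.$$
This has norm at most $K\delta_0\sqrt{NT}$ and rank at most $2r$. ∎

**Lemma A.2.** *In model $j$, let $(\Lambda_i,X_i)$ be i.i.d. with law $P_j$. Suppose all the $P_j$ give the same law to the first $T_o$ coordinates of $X_i$, and let $\nu$ be a measure with $\nu\le P_j$ for all $j$. Let units be controls independently with probability $d\nu/dP_j$, and set the treated outcomes to zero. Then the observed data have the same law in every model.*

**Proof.** On $\{D_i=0\}$, the observations have the $X$-marginal of $\nu$. On $\{D_i=1\}$, they have the common pre-treatment law minus the pre-treatment marginal of $\nu$. ∎

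**Proof of Proposition 1.** Part (a) follows from Lemmas 1 and A.1 with $\delta_0=K\delta$.

For (b), put $\ell=\log(3N/N_o)\ge\log24$. Transposing the construction if necessary, assume $\ell/T_o\ge\delta^2/2$. Let $c=\kappa\sqrt{\ell/T_o}$, which tends to zero. In model $j\in\{0,1\}$, let $F_t=1+jc$ for $t\le T_o$ and $F_t=1$ afterwards. Let $(1+jc)\Lambda_i$ be uniform on $[1,2]$. The laws of the first $T_o$ periods agree.

For loadings in $[1,3/2]$, both loading densities are at least one. The two conditional laws of $X_i$ are normal, with means at most $2\kappa\sqrt\ell$ apart. Thus $\nu=\min(P_0,P_1)$ has mass at least $\Phi(-\kappa\sqrt\ell)$, where $\Phi$ is the standard normal distribution function. For small $\kappa$ this is at least $6\exp(-\ell)=2N_o/N$ for all $\ell\ge\log24$.

Lemma A.2 therefore produces at least $N_o$ controls wpa1. Keep a random $N_o$ of them complete, choosing arbitrarily on the exceptional event. The two observed laws differ by $o(1)$ in total variation.

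Let $\bar X_{\rm wide}$ be the mean of the WIDE block. In model $j$, the mean of $C$ over all units and all $t>T_o$ equals $\bar X_{\rm wide}/(1+jc)+O_p((NT_o)^{-1/2})$. The remainder is $o_p(c)$, and the two leading terms differ by at least $c/2$ wpa1. In one of the models, any estimate of this mean therefore errs by at least $c/5$ with probability at least $\frac12-o(1)$. Cauchy–Schwarz transfers the bound to the Frobenius norm. ∎

### Analysis under self-selection

Assumptions A and C are now in force. When using $O_p$ bounds, we work on an event whose limiting probability is arbitrarily close to one, and $K$ may depend on that probability.

Latała (2005) shows that a matrix $Z$ with independent centered entries satisfies
$$E\|Z\|\le K\Big[\max_i\Big(\sum_tEZ_{it}^2\Big)^{1/2}+\max_t\Big(\sum_iEZ_{it}^2\Big)^{1/2}+\Big(\sum_{i,t}EZ_{it}^4\Big)^{1/4}\Big].$$
Applying this to each class and each lag gives $\|e\|=O_p(\sqrt N)$. Assumption C implies B and $N_o\ge\kappa N$. Hence Lemma A.1 applies with $\delta_0=K/\sqrt T$.

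Since the loadings are bounded, C(b) also yields a constant $\kappa_0>0$ such that, wpa1,
$$\mathbb E_N(1-D_i)1\{|b'\Lambda_i|\ge\kappa_0\|b\|\}\ge\kappa_0\quad\text{for all }b.\tag{A.1}$$

For the short window, let $G_i$ be the law of $e_{it}$. For the long window, let $G_i=N(0,s_i^2)$ with $s_i^2=\mathrm{Var}(\varepsilon_i)$. Since $1\le\|a\|\le K$, Assumption A(b) gives $\kappa\le s_i\le K$. Put $\omega=T^{-1/(r+8)}$, which is $o(\rho)$, and define
$$\gamma_0=H^{-1}\bar F,\qquad\Lambda_i^*=H'^{-1}\tilde\Lambda_i,\qquad\varepsilon_i^*=\sqrt m(\bar X_i-\gamma_0'\tilde\Lambda_i),\qquad\mathbb Gg=\mathbb E_N\int g(\Lambda_i,u)\,dG_i(u).$$

**Lemma A.3.**

*(a) $\mathbb E_N\|\Lambda_i^*-\Lambda_i\|^2+\mathbb E_N(\varepsilon_i^*-\varepsilon_i)^2=O_p(1/T)$, and $\tilde\gamma-\gamma_0=O_p(m^{-1/2})$.*

*(b) $\sup_{g\in\mathcal G}|\mathbb E_Ng(\Lambda_i,\varepsilon_i)-\mathbb Gg|=O_p(\omega)$.*

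*(c) $\sup_{g\in\mathcal G}|\mathbb E_N\int g(\Lambda_i,u)\,d\hat G_i(u)-\mathbb Gg|=O_p(\omega)$.*

**Proof.** (a) The bound for the loadings is the bound on $\Delta$. Let $\hat v=\tilde F\gamma_0/T_o$. Then $\gamma_0'\tilde\Lambda_i=\bar F'\Lambda_i+\hat v'e_i$, so $\varepsilon_i^*=\sqrt m(w-\hat v)'e_i$. For the short window it suffices that $\mathbb E_N(\hat v'e_i)^2\le\|\hat v\|^2\|e\|^2/N\le K/T$.

For the long window, let $P$ project on the columns of $F_o$. Since $F_o'\hat v=\bar F$, we have $v=P\hat v$. The matrix $R_w=\tilde F\tilde\Lambda'-F_o\Lambda'$ has rank at most $2r$ and norm at most $2\|e\|$. From $(I-P)\tilde F\tilde\Lambda'=(I-P)R_w$ we get $\|(I-P)\tilde F\|\le K$. Thus $\|\hat v-v\|\le K/T$, and
$$\mathbb E_N(\varepsilon_i^*-\varepsilon_i)^2\le m\|\hat v-v\|^2\|e\|^2/N\le K/T.$$
Finally, $\sqrt m(\tilde\gamma-\gamma_0)=(\tilde\Lambda_o'\tilde\Lambda_o)^{-1}\sum_{D_i=0}\tilde\Lambda_i\varepsilon_i^*$. This is $O_p(1)$ by Cauchy–Schwarz, because $\mathbb E_N\varepsilon_i^2=O_p(1)$.

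(b) Partition $\{\|\lambda\|\le M\}$ into $O(\omega^{-r})$ sets of diameter at most $\omega$. Partition $[-1/\omega,1/\omega]$ into $O(\omega^{-2})$ intervals of length at most $\omega$. Their products form $n_c=O(\omega^{-r-2})$ cells $A$. For measures $\nu_1,\nu_2$ of mass at most one on $\{\|\lambda\|\le M\}\times\mathbb R$,
$$\sup_{g\in\mathcal G}|\nu_1g-\nu_2g|\le K\omega+\sum_A|\nu_1(A)-\nu_2(A)|+(\nu_1+\nu_2)(|u|>1/\omega).\tag{A.2}$$
Let $\nu_1$ be the empirical measure of $(\Lambda_i,\varepsilon_i)$, and let $\nu_2=\mathbb G$. The last term has mean $O(\omega^2)$. By A(c), $\mathrm{Var}\,\nu_1(A)\le M\,E\nu_1(A)/N$. Hence
$$E\sum_A|\nu_1(A)-E\nu_1(A)|\le\sqrt{Mn_c/N}=O(\omega).$$

For the short window, $E\nu_1=\mathbb G$. For the long window, $\max_t|a_t|\le K/\sqrt T$. So $\varepsilon_i$ is a sum of independent innovations with coefficients bounded by $K/\sqrt T$. By the Berry–Esseen theorem, its distribution function is uniformly within $K/\sqrt T$ of that of $G_i$. Thus $\sum_A|E\nu_1(A)-\mathbb G(A)|\le K\omega^{-2}T^{-1/2}=O(\omega)$.

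(c) We have $\tilde e=e_{\rm wide}-R_w$ and $\|R_w\|_F^2/(NT_o)\le K/T$. For the short window, replacing $\tilde e$ by $e$ therefore costs $O_p(T^{-1/2})$. By stationarity, the bound in expectation from (b) holds for $(\Lambda_i,e_{is})$ at each $s\le T_o$. Average it over $s$.

For the long window, replacing $\tilde e$ by $e$ changes the sample autocovariances by $O_p(T^{-1/2})$, uniformly in the lag and on average over $i$. By A(b), each sample autocovariance of $e_i$ has variance at most $K/T$ and bias at most $K/T$. Summing over lags gives an error $O_p(T^{-1/4})$. The omitted autocovariances sum in absolute value to $O(T^{-1/4})$, and $\|\tilde a-a\|=O_p(T^{-1/2})$ by the proof of (a). Hence $\mathbb E_N|\hat s_i^2-s_i^2|=O_p(T^{-1/4})$. The two integrals for unit $i$ differ by at most $|\hat s_i-s_i|\le K|\hat s_i^2-s_i^2|$. ∎

**Proof of Lemma 2.** Write $\tilde C_{\rm tall}=X_{\rm tall}\Pi$, where $\Pi$ projects on the leading $r$ right singular vectors. The TW prediction of $\bar X_i$ is $\gamma_{TW}'\tilde\Lambda_i$, where
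$$(\tilde\gamma-\gamma_{TW})'=w'X_{\rm tall}(I-\Pi)\tilde\Lambda_o(\tilde\Lambda_o'\tilde\Lambda_o)^{-1}.$$
Here $\|X_{\rm tall}(I-\Pi)\|\le\|e\|$. Also $F\Lambda_o'(I-\Pi)=-R(I-\Pi)$ and $\sigma_r(F)\ge\kappa\sqrt T$. With the bound on $\Delta_o$, this gives $\|(I-\Pi)\tilde\Lambda_o\|\le K\sqrt{N/T}$. Thus $\|\tilde\gamma-\gamma_{TW}\|\le K/\sqrt{mT}$.

If $\tilde\gamma$ is used in place of $\gamma_{TW}$, the stated formula is exact with $(\Lambda_i^*,\varepsilon_i^*)$ in place of $(\Lambda_i,\varepsilon_i)$. Lemma A.3(a) completes the proof. ∎

**Proof of Proposition 2.** For a control, $\hat u_i(\gamma_0)=\varepsilon_i^*$. Since $g\ge0$,
$$Q(\gamma_0)\le\sup_{g\in\mathcal G}\mathbb E_N\Big[g(\tilde\Lambda_i,\varepsilon_i^*)-\int g(\tilde\Lambda_i,u)\,d\hat G_i(u)\Big].$$
The right side does not involve the assignment. It is $O_p(\omega)$ by Lemma A.3, because changing coordinates by $H$ alters Lipschitz constants by a bounded factor. So $\gamma_0$ is accepted wpa1.

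Parametrize $\gamma$ by $b=\sqrt mH(\gamma-\gamma_0)$. For controls, $\hat u_i(\gamma)=\varepsilon_i^*-b'\Lambda_i^*$. By (A.1), Lemma A.3(a) and Markov's inequality, there is a $K_1$ such that, for every $b$, at least $\kappa_0N/2$ controls have
$$|\hat u_i(\gamma)|\ge\kappa_0\|b\|/2-K_1.$$
Take $g=\min\{1,(|u|-K_2)_+\}$, with $K_2$ so large that its reference mean is below $\kappa_0/4$. Then $Q(\gamma)\ge\kappa_0/4>\rho$ once $\|b\|$ exceeds a constant. Thus all accepted values have $\|b\|\le K$.

For accepted values, Lemma A.3 now gives
$$\mathbb E_N(1-D_i)\,g(\Lambda_i,\varepsilon_i-b'\Lambda_i)\le\mathbb Gg+K\rho\quad\text{for all }g\in\mathcal G.\tag{A.3}$$
Also $\mathbb E_N\varepsilon_i=O_p(N^{-1/2})$. Hence, uniformly over $\|b\|\le K$,
$$\sqrt m(\hat\theta(\gamma)-\theta)=\frac N{N_1}\mathbb E_N(\varepsilon_i^*-b'\Lambda_i^*)=-\frac N{N_1}\,b'\mathbb E_N\Lambda_i+O_p(T^{-1/2}).\tag{A.4}$$
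Setting $b=0$ proves coverage, since $T^{-1/2}=o(\rho)$. Boundedness of $b$ proves the bound on length. ∎

**Proof of Proposition 3.** The set $\mathcal B$ is closed because translation is continuous in $L^1$. It is bounded because $p>0$ and $|b'\Lambda_i|\to_p\infty$ as $\|b\|\to\infty$.

(a) If $b\notin\mathcal B$, some $g\in\mathcal G$ satisfies $\int g(\lambda,u-b'\lambda)\,\pi hf>\int g\,hf$. By the law of large numbers, (A.3) then fails at $b$ by a fixed margin wpa1. Its left side is Lipschitz in $b$, so it fails on a neighborhood of $b$. Finitely many such neighborhoods cover $\{\|b\|\le K:\mathrm{dist}(b,\mathcal B)\ge\zeta\}$. Hence all accepted $b$ lie within $o_p(1)$ of $\mathcal B$. Apply (A.4).

(b) Let $b_+$ and $b_-$ attain the maximum and minimum in $W$, and let $b_0=0$. We construct three models, indexed by $j\in\{0,+,-\}$.

For the short window, replace $F_t$ by $F_t+b_j$ in that period only. The measure $\nu=\pi P_0$ satisfies $\nu\le P_j$ by the definition of $\mathcal B$.

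For the long window, replace $F$ by $F+ab_j'/\|a\|^2$. Its first $T_o$ rows equal $F_oB_j$, where
$$B_j=I_r-\sqrt m\,(F_o'F_o)^{-1}\bar Fb_j'/\|a\|^2\to I_r.$$
Let $B_j\Lambda_i$ have density $h$. The pre-treatment laws then agree, and the density $h_j$ of $\Lambda_i$ tends to $h$ in $L^1$.

Given $\Lambda_i=\lambda$, the component of $X_i$ orthogonal to $a$ has the same law in all three models. It is independent of $u=a'X_i$, whose density is $f_T(u-b_j'\lambda)$, with $f_T$ the $N(0,\sigma^2\|a\|^2)$ density. Define $\nu$ by keeping the conditional law of the orthogonal component and giving $(\lambda,u)$ the density
$$q_T=\min\{\pi hf_T,\ h_+(\lambda)f_T(u-b_+'\lambda),\ h_-(\lambda)f_T(u-b_-'\lambda)\}.$$
Then $\nu\le P_j$ for each $j$. Since $b_\pm\in\mathcal B$, we have $q_T\to\pi hf$ in $L^1$. Thus $\pi_T=q_T/(hf_T)$ tends to $\pi$ in $L^1(hf)$.

For either window, Lemma A.2 makes the three observed laws identical, and all three models satisfy A and C. The statistic $\theta^*=N_1^{-1}\sum_{i=1}^N(\bar Y_i-v'X_i)$, with $v$ taken from model 0, uses only observed data. In model $j$,
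$$\sqrt m(\theta^*-\theta)=\frac N{N_1}\mathbb E_N\,a'X_i\to_p\frac{b_j'\mu}{1-p}.$$
For each of $j=\pm$, validity forces $\sqrt m(\theta^*-J)$ to come within $\zeta/2$ of this limit with probability at least $1-\alpha-o(1)$. These two events have the same probabilities in model 0. Intersect them. ∎

**Proof of Proposition 4.** (a) Let $\pi_i\ge\eta$ be the conditional probability in Assumption E. Given $X$, the variables $1-D_i-\pi_i$ are martingale differences. Their sum over the units in a cell of (A.2) has second moment at most the number of those units. The argument for Lemma A.3(b) therefore gives
$$\sup_{g\in\mathcal G}|\mathbb E_N(1-D_i-\pi_i)\,g(\Lambda_i,\varepsilon_i)|=O_p(\omega).$$
Combine this with (A.3) and Lemma A.3(b). Every accepted $b$ satisfies
$$\eta\,\mathbb E_N\int g(\Lambda_i,u-b'\Lambda_i)\,dG_i(u)\le\mathbb Gg+K\rho\quad\text{for all }g\in\mathcal G.\tag{A.5}$$

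Let $l(u)=\min\{1,(|u|-y)_+\}$ and $A_j=\mathbb E_N\int l(u-jb'\Lambda_i)\,dG_i(u)$. For both windows the $G_i$ are uniformly sub-Gaussian, so $y=K\sqrt{\log T}$ gives $A_0\le\rho$. Applying (A.5) to $l(u-jb'\lambda)/(1+j\|b\|)$ gives $\eta A_{j+1}\le A_j+K(1+j)\rho$. Iterating,
$$\eta^kA_k\le Kk^2\rho.$$

Take $k=\lfloor\log(1/\rho)/(2\log(1/\eta))\rfloor$. Then $\eta^k\ge\sqrt\rho$, so $A_k\to0$ uniformly over accepted $b$. Choose $K_1$ with $G_i([-K_1,K_1])\ge\frac12$ for all $i$. If $k\kappa_0\|b\|\ge y+1+K_1$, then (A.1) gives $A_k\ge\kappa_0/2$, a contradiction. Hence $\|b\|\le Ky/k=O((\log T)^{-1/2})$. Apply (A.4) and Proposition 2.

(b) Let $\Lambda_i=1$, $c=\kappa/\sqrt{\log N}$ and $p=(1+\eta)/2$. In model $j\in\{0,1\}$, let $F_t=1+jc/\sqrt m$ in the window and $F_t=1$ elsewhere. Set the treated outcomes to zero. The models differ only through $u_i=\sqrt m(\bar X_i-1)\sim N(jc,1)$.

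In model 0, units remain untreated independently with probability $p$. In model 1, the probability is $p\exp(-cu_i+c^2/2)$ if $|u_i|\le2\sqrt{\log N}$, and $p$ otherwise. For small $\kappa$ it lies in $[\eta,1]$.

The densities of the controls agree except where $|u_i|>2\sqrt{\log N}$, an event of probability $O(N^{-2})$. The pre-treatment data are independent of assignment. So the observed laws differ by $O(1/N)$ in total variation. With $\theta^*=N_1^{-1}\sum_{i=1}^N(\bar Y_i-1)$,
$$\sqrt m(\theta^*-\theta)=(N/N_1)\big(jc+O_p(N^{-1/2})\big).$$
In one of the two models, any estimator therefore errs by at least $c/(3\sqrt m)$ with probability at least $\frac12-o(1)$. ∎

**Proof of Corollary 1.** The first claim follows from Proposition 4(a). By Lemma A.3(a), the mean square of $\bar X_i-\tilde\gamma'\tilde\Lambda_i$ among the treated is $O_p(1/T)$. Hence $\hat\varsigma/\varsigma\to_p1$, and Slutsky's theorem applies. ∎

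**Proof of Proposition 5.** At $(\gamma_0,\theta)$, the residual of every unit is $\varepsilon_i^*$. Thus $Q^h(\gamma_0,\theta)=O_p(\omega)$, which proves coverage.

Now let $Q^h(\gamma,\tau)\le\rho$. Define $b$ as before and put $d=\sqrt m(\tau-\theta)$. Since $Q\le Q^h$, we have $\|b\|\le K$. The tail function used to bound $b$, applied to the $N_1\ge N/M$ treated units, gives $|d|\le K$.

Put $n_i=b'\Lambda_i+dD_i$. The class $\mathcal G$ is closed under $g\mapsto1-g$, so Lemma A.3 yields
$$|\mathbb E_Ng(\Lambda_i,\varepsilon_i-n_i)-\mathbb E_Ng(\Lambda_i,\varepsilon_i)|\le K\rho\quad\text{for all }g\in\mathcal G.\tag{A.6}$$
By rescaling, a function whose absolute value and Lipschitz constant are at most $L$ satisfies the same bound multiplied by $2L$.

Suppose $|d|\ge K_3/\sqrt{\log T}$ for the long window, or $|d|\ge\zeta$ for the short window with $\zeta>0$ fixed. We derive a contradiction, uniformly in such $(b,d)$. Write $x_i=b'\Lambda_i/d$.

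First apply (A.6) to the real and imaginary parts of $g(\lambda,u)=\exp\{2\pi\mathrm i(u+b'\lambda)/d\}$. Because $D_i$ is an integer, $g(\Lambda_i,\varepsilon_i-n_i)=\exp(2\pi\mathrm i\varepsilon_i/d)$. Let $\chi_i$ be the characteristic function of $G_i$. Using Lemma A.3(b) for both averages,
$$\big|\mathbb E_N\,\chi_i(2\pi/d)\{1-\exp(2\pi\mathrm ix_i)\}\big|\le K\rho/|d|.$$
For the long window, $\chi_i(2\pi/d)=\exp(-2\pi^2s_i^2/d^2)\ge\sqrt\rho$ if $K_3$ is large. For the short window, it is common to all units and bounded away from zero in modulus. In both cases $\mathbb E_N(1-\cos2\pi x_i)\to0$, and so
$$\mathbb E_N\,\mathrm{dist}(x_i,\mathbb Z)\to0.\tag{A.7}$$

Next apply (A.6) to $(b'\lambda+d/2)$ times $u$ clipped to $[-\rho^{-1/2},\rho^{-1/2}]$, on $\|\lambda\|\le M$. Clipping affects a fraction at most $K\rho$ of the units, and each of them contributes a bounded difference. Hence $|\mathbb E_N(b'\Lambda_i+d/2)n_i|\le K\sqrt\rho$. Dividing by $d^2$ gives $\mathbb E_N(x_i+\frac12)(x_i+D_i)\to0$. For $D\in\{0,1\}$,
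$$2(x+\tfrac12)(x+D)=(x+D)^2+x(x+1)\ge(x+D)^2-\mathrm{dist}(x,\mathbb Z).$$
With (A.7), this forces $\mathbb E_N(x_i+D_i)^2\to0$. But C(b), applied to the controls and to the treated, gives
$$\mathbb E_N(x_i+D_i)^2\ge\frac1M\Big[\|b/d\|^2+(1-M\|b/d\|)_+^2\Big]\ge\kappa.$$
This contradiction proves (a) and (b). ∎

**Proof of Proposition 6.** Let $\beta=\frac12(NT)^{-1/4}$. Let the $\Lambda_i$ be i.i.d. uniform on $[0,1]$, and let $X_{it}=\Lambda_i+e_{it}$. Given signs $x_t$ and $y_i$, hide the cells with $x_t=y_i=-1$. Put $z_i=y_i\Lambda_i$. We compare two joint laws of the signs, loadings and errors.

Under $P$, the errors are i.i.d. $N(0,1)$ and independent of $\Lambda$. The signs are then drawn with probability proportional to $\exp(\beta x'ez)$. By symmetry under sign changes of the rows and columns of $e$, the signs are marginally fair coins, independent of $\Lambda$. So $P$ belongs to the class for which $J$ is valid.

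Under $\tilde P$, the signs are drawn first, as fair coins. Then $e=\xi+\beta xz'$, where $\xi$ has i.i.d. $N(0,1)$ entries.

The norm $\|xz'\|_F$ does not depend on the signs. Hence the conditional law of the signs given $(\Lambda,e)$ is the same under $P$ and $\tilde P$. With $(\tilde x,\tilde y)$ an independent set of fair signs,
$$1+\chi^2(\tilde P,P)=E\exp\Big(\beta^2x'\tilde x\sum_i\Lambda_i^2y_i\tilde y_i\Big)\le E\exp\Big(\frac{T\beta^4}2\Big(\sum_i\Lambda_i^2y_i\tilde y_i\Big)^2\Big)\le(1-NT\beta^4)^{-1/2}.$$
The first inequality uses $\cosh u\le\exp(u^2/2)$. The second bounds the even moments of a sum of random signs by Gaussian moments. Since $NT\beta^4=1/16$, the total variation distance is below $0.1$.

Under $\tilde P$, the hidden mean is $(1+\beta)\bar\Lambda_1+o_p(\beta)$, where $\bar\Lambda_1\to_p\frac12$ is the average of $\Lambda_i$ over the units with $y_i=-1$. The interval $J$ covers the hidden mean with probability at least $0.9-\alpha-o(1)$.

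On the same probability space, define
$$F_t^0=1+\beta x_t,\qquad\Lambda_i^0=\Lambda_i\frac{1+\beta y_i}{1+\beta},\qquad X^0=F^0\Lambda^{0\prime}+\xi.$$
Then $X^0=X$ on every observed cell. In this model the pattern is independent of the errors $\xi$. The densities of $\Lambda_i^0$ in the two groups give $P(y_i=1\mid\Lambda_i^0)\ge(1-\beta)/2$, which is eventually at least $\frac13$.

The hidden mean of $X^0$ is $\bar\Lambda_1(1-\beta)^2/(1+\beta)+o_p(\beta)$, and $J$ covers it with probability at least $1-\alpha-o(1)$. The two hidden means differ by $2\beta(1+o_p(1))$. Thus $|J|\ge\beta$ with probability at least $0.9-2\alpha-o(1)$. This probability is an average over $x$, so the bound also holds for some nonrandom $x$ with $T_o/T\to\frac12$. ∎
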